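# Closed Forms for Graph Minimum Factor Distances: A Complete Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum factor distance (MFD) of Fan (2025) compares two graphs by minimizing, over rotations, a kernel discrepancy between factors of their adjacency matrices. Fan proved that the linear kernel yields a pseudo-metric with a closed form, called MMFD. We extend this theorem as far as is possible unless P = NP. Among efficiently computable rotation-invariant kernels that are positive semi-definite in every dimension, two explicit families give closed forms, and every other kernel makes MFD NP-hard. The central step shows that aligning a mean and a second moment together is NP-hard, although either alone is easy. We also settle Fan's question of whether zero distance implies isomorphism. It does not, for any kernel, but the Gaussian MFD identifies almost all unweighted graphs. Finally, one of the new closed forms dominates MMFD, has the same cubic cost, and identifies almost every weighted graph whose adjacency matrix is indefinite.

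## 1. Introduction

A distance between graphs should be cheap to evaluate and should vanish only when the graphs are the same. These requirements compete, because graphs come without a correspondence between their nodes.

Factor distances replace the search for a correspondence by a search for a rotation. Fan (2025) represents each graph by a point cloud and minimizes the maximum mean discrepancy (MMD; Gretton et al., 2012) between the clouds over orthogonal matrices. Agterberg et al. (2020) used a related statistic to test low-rank random graphs. For the linear kernel, Fan's Theorems 2.2 and 2.4 give a pseudo-metric with a closed form, but it retains only one number per graph. For the Gaussian kernel, Fan gives a local iteration and states without proof that no closed form exists. Whether zero distance forces equal graphs is left open there (Appendix D.6).

Optimization over orthogonal matrices has two classical solvable cases: the objective $\langle C,R\rangle$ (Schönemann, 1966) and the objective $\operatorname{tr}(ARBR^\top)$ (Hoffman & Wielandt, 1953). The second also has an exact semidefinite relaxation (Anstreicher & Wolkowicz, 2000). General quadratic objectives are NP-hard (Nemirovski, 2007; Lai et al., 2024). Related hardness results concern modes of kernel density estimates (Lee et al., 2021) and the Gromov–Wasserstein distance (Breitung et al., 2026). Classifying kernels requires deciding a much more rigid problem, in which one rank-one linear term is added to $\operatorname{tr}(ARBR^\top)$. We know of no earlier result that decides it.

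This paper makes three contributions.

- We classify the kernels for which MFD is tractable and give a closed form for each (Theorem 2.2). Fan's formula is a special case.
- We prove that joint alignment of a vector and a symmetric matrix is NP-hard (Theorem 2.3).
- We answer the identity question and exhibit a closed-form MFD with an identity guarantee (Theorem 2.4 and Section 3).

| Kernel | Fan (2025) | This paper |
|---|---|---|
| $\langle x,y\rangle$ | closed form | special case of type I |
| all kernels of type I or II | – | closed form |
| $(\langle x,y\rangle+c)^2$, $c>0$ | – | NP-hard |
| Gaussian | local iteration | NP-hard to inverse-polynomial accuracy |
| all remaining admissible kernels | – | NP-hard |

Table 1: Computing MFD. The types are defined in Section 2.2.

## 2. Methodology

### 2.1. Factor Distances and Admissible Kernels

A weighted graph $G_i$ is a real symmetric $n_i\times n_i$ matrix $A_i$. An unweighted graph has entries in $\{0,1\}$ and unit diagonal. Following Fan, write
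$$|A_i|=(A_i^2)^{1/2}=\Phi_i^\top\Phi_i,\qquad \Phi_i\in\mathbb R^{M\times n_i},\quad M\ge\max(n_1,n_2).$$
Let $\nu_i$ be the empirical distribution of the columns $\phi^{(i)}_u$. Then
$$\mathrm{MFD}_k(G_1,G_2)=\min_{R\in O(M)}\mathrm{MMD}_k(\nu_1,R_\#\nu_2),$$
where $\mathrm{MMD}_k^2(\nu,\nu')=\iint k\,d(\nu-\nu')\,d(\nu-\nu')$. For fixed $M$ and rotation-invariant $k$, this is a pseudo-metric (Fan, 2025, Theorem 2.8). Write $\hat x=x/\|x\|$, with $\hat0=0$, and call $r^{(i)}_u=\|\phi_u^{(i)}\|$ the *radii* of $G_i$.

**Definition 2.1.** A kernel $k(x,y)=\kappa(\|x\|,\|y\|,\langle\hat x,\hat y\rangle)$ is *admissible* if:

- $k$ is symmetric and positive semi-definite (PSD) in every dimension;
- $\kappa(r,s,t)$ is continuous, and independent of $t$ when $rs=0$;
- for $r,s\le W$, the value $\kappa(r,s,t)$ is computable within $2^{-\omega}$ in time $\mathrm{poly}(\omega,W)$, given access to approximations of the arguments.

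Every admissible kernel has an expansion (Appendix A.1)
$$\kappa(r,s,t)=\sum_{j\ge0}c_j(r,s)\,t^j,\tag{1}$$
where each $c_j$ is a continuous PSD kernel on $[0,\infty)$.

By *computing* $\mathrm{MFD}_k$ we mean approximating it within $2^{-\omega}$ for rational matrices with entries in $[-W,W]$. The parameters $\omega,W,M$ are given in unary.

### 2.2. All Closed Forms

We say that $k$ has

- **type I** if $c_j=0$ for all $j\ge2$;
- **type II** if $c_j=0$ for $j\notin\{0,2\}$ and $c_2(r,s)=h(r)h(s)$ for some function $h$.

Let $\Delta_0$ be the squared MMD, under $c_0$, between the two empirical distributions of radii. Put
$$Q_{ij}=\frac1{n_in_j}\sum_{u,v}c_1(r^{(i)}_u,r^{(j)}_v)\,\hat\phi^{(i)}_u\hat\phi_v^{(j)\top},\qquad
\Sigma_i=\frac1{n_i}\sum_u h(r_u^{(i)})\,\hat\phi_u^{(i)}\hat\phi_u^{(i)\top}.$$
Below, $\|\cdot\|_*$ is the nuclear norm and $\lambda(\cdot)$ is the sorted vector of eigenvalues.

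**Theorem 2.2 (Classification).** *Let $k$ be admissible.*

*(a) If $k$ has type I, then*
$$\mathrm{MFD}_k^2=\Delta_0+\operatorname{tr}Q_{11}+\operatorname{tr}Q_{22}-2\|Q_{12}\|_* .\tag{2}$$
*If $k$ has type II, then*
$$\mathrm{MFD}_k^2=\Delta_0+\|\lambda(\Sigma_1)-\lambda(\Sigma_2)\|^2.\tag{3}$$
*In both cases $\mathrm{MFD}_k$ is computable in polynomial time.*

*(b) For every other $k$, computing $\mathrm{MFD}_k$ is NP-hard, however $M\ge\max(n_1,n_2)$ is chosen.*

*(c) If $c_j\ne0$ for some $j\ge3$, hardness persists for nonnegative weights from a fixed finite set and inverse-polynomial additive error.*

For the linear kernel, $c_0=0$ and $c_1=rs$. Thus $Q_{ij}=\mu_i\mu_j^\top$, where $\mu_i$ is the mean of $\nu_i$, and (2) becomes Fan's formula $\mathrm{MMFD}=\big|\|\mu_1\|-\|\mu_2\|\big|$. Like MMFD, formulas (2) and (3) need only a bounded number of matrix products and decompositions of order $M$.

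The Gaussian kernel $e^{-\beta\|x-y\|^2}$, with fixed rational $\beta>0$, falls under (c). The most delicate case is $(\langle x,y\rangle+c)^2$, which is the sum of a type I kernel and a type II kernel. It rests on the following result.

**Theorem 2.3 (Joint alignment).** *Given rational diagonal matrices $A,B$, rational vectors $a,b$, and $\omega$ in unary, it is NP-hard to approximate*
$$\max_{R\in O(d)}\ \operatorname{tr}(ARBR^\top)+2a^\top Rb\tag{4}$$
*within $2^{-\omega}$.*

The proof starts from a three-dimensional instance with an interval of optimal values of $R_{11}$. Widely separated copies of it interact like spins on a line with inverse-square couplings. Clusters of these spins then simulate an arbitrary graph.

### 2.3. When Zero Distance Implies Isomorphism

Let $J_t$ be the $t\times t$ all-ones matrix. The *blow-up* $A\otimes J_t$ has the same factor distribution as $A$, so no kernel separates them. We say that $k$ *identifies* $G$ in a class if every $H$ in that class with $\mathrm{MFD}_k(G,H)=0$ is isomorphic to a blow-up of $G$. For graphs of equal order, this means $H\cong G$.

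Consider the type I kernel
$$k_\star(x,y)=(1+\langle x,y\rangle)\big(1+e^{-(\|x\|-\|y\|)^2}\big).$$
A graph is *controllable* if $\mathbf1,A\mathbf1,A^2\mathbf1,\dots$ span $\mathbb R^n$ (Godsil, 2012). Adding unit loops does not affect this property.

**Theorem 2.4 (Identity).**

*(a) The Gaussian kernel identifies every controllable unweighted graph among all unweighted graphs. Hence it identifies a $1-o(1)$ fraction of the labelled graphs of order $n$.*

*(b) We have $\mathrm{MFD}_{k_\star}\ge\mathrm{MMFD}$. The kernel $k_\star$ identifies every controllable unweighted graph with distinct radii among all unweighted graphs.*

*(c) For $n\ge3$, the kernel $k_\star$ identifies Lebesgue-almost every indefinite unit-diagonal weighted graph of order $n$, among all unit-diagonal weighted graphs.*

MMFD has no property like (c). It identifies a weighted graph of order $n\ge3$ only if that graph is isolated in a level set of the continuous function $\|\mu\|$. Such a point is a strict local extremum, and there are only countably many of these.

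## 3. Examples

The following examples are exact calculations. We report no numerical experiments.

**A pair that MMFD misses.** The cycle $C_6$ and the two triangles $2K_3$ both have $\|\mu\|^2=1/2$, so their MMFD is zero. Their squared radii are $4/3$ and $1$. Formula (2) gives $\mathrm{MFD}_{k_\star}^2=3\big(1-e^{-(2/\sqrt3-1)^2}\big)>0$.

**A pair that every kernel misses.** Place $C_6$ on $\mathbb Z_6$, and place the two triangles on the even and odd residues. Their loopless adjacency matrices satisfy $N_1^2=N_2^2=2I+N_2$. This pair is familiar from neighborhood reconstruction (Hammack & Mullican, 2017).

Their complements are the triangular prism and $K_{3,3}$, which are not isomorphic. The self-looped matrices $A_i=J_6-N_i$ of the complements satisfy $A_i^2=2J_6+N_i^2$. Hence $|A_1|=|A_2|$, and $\mathrm{MFD}_k=0$ for every $k$. Fan's question therefore has a negative answer, even for connected graphs of equal order.

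## 4. Conclusion

Unless P = NP, formulas (2) and (3) cover every admissible kernel with a tractable MFD. They include a distance that dominates MMFD and identifies generic indefinite weighted graphs.

The results concern untruncated factors, and the hard instances are weighted. For kernels of degree two, the reductions use signed weights, and the one based on Theorem 2.3 needs exponentially small error. We have not proved that almost all unweighted graphs have distinct radii, which would extend Theorem 2.4(a) to $k_\star$.

## A. Proof for Theorems

We use the NP-hardness of unweighted Max-Cut and of Hamiltonicity in cubic graphs (Garey & Johnson, 1979).

### A.1. Proof for Expansion (1) and Theorem 2.2(a)

Schoenberg (1942) proved that if $f$ is continuous and $f(\langle x,y\rangle)$ is PSD on unit spheres of every dimension, then $f$ is a power series with nonnegative summable coefficients. This applies to $f(t)=\sum_{p,q}\xi_p\xi_q\kappa(r_p,r_q,t)$ for any radii $r_p$ and reals $\xi_p$. Polarization gives (1), and uniqueness of coefficients shows that each $c_j$ is PSD.

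The sum $\sum_j|c_j(r,s)|\le\sqrt{\kappa(r,r,1)\kappa(s,s,1)}$ is locally bounded. Vitali's convergence theorem therefore gives continuity of each $c_j$. Also $c_j(0,\cdot)=0$ for $j\ge1$.

For type I, the squared MMD at $R$ is $\Delta_0+\operatorname{tr}Q_{11}+\operatorname{tr}Q_{22}-2\langle Q_{12},R\rangle$. The Procrustes identity $\max_R\langle Q,R\rangle=\|Q\|_*$ gives (2).

For type II, it is $\Delta_0+\|\Sigma_1-R\Sigma_2R^\top\|_F^2$. The Hoffman–Wielandt inequality bounds this below by (3), and aligning the eigenbases attains the bound.

To evaluate the formulas, take $\Phi_i=|A_i|^{1/2}$, padded with zero rows. Recover $c_0,c_1,c_2$ from $\kappa$ at $t=-1,0,1$. If $c_2\ne0$, take $h=c_2(\cdot,s)/\sqrt{c_2(s,s)}$ for a fixed rational $s$ with $c_2(s,s)>0$. Matrix square roots, eigenvalues and singular values can be approximated to polynomially many bits in polynomial time. Definition 2.1 gives a polynomial modulus of continuity, so columns of norm below $2^{-\mathrm{poly}}$ may be set to zero before normalizing. ∎

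### A.2. Spins on a Line

**Lemma A.1.** *Given distinct rationals $x_i$ and nonzero rationals $y_i$, it is NP-hard to approximate*
$$\min_{s\in\{\pm1\}^n}\ \sum_{i<j}\frac{y_iy_js_is_j}{(x_i-x_j)^2}\tag{5}$$
*within $1/4$.*

*Proof.* **Step 1: a cluster that acts as one spin.** For $0\le l\le N$, let $q_l=\prod_{k\ne l}(l-k)^{-1}$, with $k$ ranging over $0,\dots,N$. Put
$$E^\circ(s)=\sum_{k<l}\frac{q_kq_ls_ks_l}{(k-l)^2}.$$
We claim that its minimizers over sign vectors are exactly $\pm\mathbf1$.

Define $H_{kl}=1/(k-l)$ for $k\ne l$, and $H_{kk}=\sum_{l\ne k}1/(k-l)$. Identities for such matrices are classical (Montgomery & Vaughan, 1974; Calogero, 2001). For $k\neq l$, partial fractions give
$$\sum_{p\ne k,l}H_{pk}H_{pl}=\frac{H_{ll}-H_{kk}}{k-l}+\frac2{(k-l)^2}.$$
The terms $p=k,l$ cancel the first fraction, so $(H^\top H)_{kl}=2/(k-l)^2$. Therefore
$$E^\circ(s)=\text{const}+\tfrac14\|H(q\circ s)\|^2,$$
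where $\circ$ is the entrywise product.

Let $f_s$ be the polynomial of degree at most $N$ with $f_s(l)=s_l$. Differentiating Lagrange's formula gives $(H(q\circ s))_k=q_kf_s'(k)$. These $N+1$ numbers all vanish exactly when $f_s$ is constant, which proves the claim. Since $E^\circ$ takes values in $(N!)^{-4}\mathbb Z$, every nonconstant $s$ exceeds the minimum by at least $(N!)^{-4}$.

**Step 2: prescribing the couplings.** Take a Max-Cut instance on $\{1,\dots,m\}$ with edge indicators $\chi_{ij}$. Set
$$K=2m(m+2)+1,\qquad N=K+m+2,\qquad z_l=1+\varepsilon l\quad(0\le l\le N).$$
We choose an integer $\Lambda\ge8$ below, and then a rational $0<\varepsilon\le1/(2N)$.

For each $j$, prescribe a linear functional $L_j$ on the $N$ monomials $z^p$, $-m-2\le p<K$, by
$$L_j(z^j)=1,\qquad L_j(z^{-i-2})=\frac{\chi_{ij}\Lambda^{j(i+2)-i^2}}{i+1}\quad(1\le i<j),$$
and by zero on the others. For $r<N$ let $\alpha_{jr}=L_j\big(z^{-m-2}\prod_{l<r}(z-z_l)\big)$, and let $\alpha_{jN}=1$. Then $|\alpha_{jr}|\le3^N\Lambda^{m(m+2)}$. Extend $L_j$ using divided differences:
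$$L_j(f)=\sum_{r=0}^N\alpha_{jr}\,(z^{m+2}f)[z_0,\dots,z_r]=:\sum_{l=0}^Ny_{jl}f(z_l).\tag{6}$$
Newton's interpolation formula shows that (6) agrees with the prescribed values.

A divided difference of order $r$ equals an $r$-th derivative at a point of $[1,3/2]$, divided by $r!$. Cauchy's estimate on discs of radius $1/2$ therefore gives, for every integer $p$,
$$|L_j(z^p)|\le C^N2^{|p|}\Lambda^{m(m+2)},\tag{7}$$
where $C$ is an absolute constant.

Place weight $y_{jl}$ at position $\Lambda^jz_l$. For $i<j$, the total coupling between clusters $i$ and $j$ is
$$\sum_{l,l'}\frac{y_{il}y_{jl'}}{(\Lambda^jz_{l'}-\Lambda^iz_l)^2}
=\sum_{p\ge0}(p+1)\Lambda^{ip-j(p+2)}L_i(z^p)L_j(z^{-p-2}).$$
Among $p<K$, only $p=i$ contributes, and that term is $\chi_{ij}$. By (7), the remaining terms have total absolute value at most
$$C^{2N}\Lambda^{K-1}\sum_{p\ge K}(p+1)4^{p+1}\Lambda^{-p}\le 2^{O(N)}/\Lambda .$$
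Choose $\Lambda=2^{O(N)}$ to make this at most $1/(4m^2)$. This choice does not depend on $\varepsilon$.

**Step 3: forcing each cluster to be constant.** By (6), $\varepsilon^Ny_{jl}=q_l+O(\varepsilon)$, with an implied constant $2^{\mathrm{poly}(m)}$ independent of $\varepsilon$. Different clusters are at distance at least one. If $s^{(j)}$ is the sign vector on cluster $j$, the energy multiplied by $\varepsilon^{2N+2}$ is therefore
$$\sum_j\Lambda^{-2j}E^\circ(s^{(j)})+O(\varepsilon).$$
For a suitable $\varepsilon=2^{-\mathrm{poly}(m)}$, all weights are nonzero and Step 1 forces every minimizer to have $s^{(j)}=\sigma_j\mathbf1$.

On such configurations, the energy within clusters is a computable constant. The remaining energy is within $1/8$ of $\sum_{i<j}\chi_{ij}\sigma_i\sigma_j$, whose minimum is an integer that determines the maximum cut. All numbers constructed have polynomial bit length. ∎

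### A.3. Proof for Theorem 2.3

**Step 1: one block.** Let $A_0=\operatorname{diag}(0,1,2)$. For $U\in O(3)$, put $\eta=U_{11}$ and
$$D(U)=\operatorname{tr}(A_0UA_0U^\top)-4\eta .$$
We claim that
$$D(U)\ge\operatorname{dist}(\eta,[\tfrac12,1])^2,\tag{8}$$
and that $D=0$ is attained both at $\eta=1/2$ and at $\eta=1$.

The lower right $2\times2$ block $U'$ has singular values $1$ and $|\eta|$. With $C=\operatorname{diag}(1,2)$, the singular values of $C^{1/2}U'C^{1/2}$ thus satisfy $\sigma_1\ge1$ and $\sigma_1\sigma_2=2|\eta|$. Hence
$$D=\sigma_1^2+\sigma_2^2-4\eta=(\sigma_1-\sigma_2)^2+4(|\eta|-\eta)\ge0 .$$
If $|\eta|\le1/2$, then $\sigma_1-\sigma_2\ge1-2|\eta|$, which gives $D\ge(1-2\eta)^2$. If $\eta<-1/2$, then $D>4$. This proves (8).

Swapping $e_2$ and $e_3$ gives $D=0$ with $\eta=1$. Rotating the $(e_1,e_3)$-plane by $\pi/3$ gives $D=0$ with $\eta=1/2$.

**Step 2: the instance.** Take an instance of (5). By flipping spins, assume $y_i>0$, and put $w_{ij}=y_iy_j/(x_i-x_j)^2$. For a large integer $T$, define
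$$A=\bigoplus_i(Tx_iI_3+y_iA_0),\qquad B=\bigoplus_i(Tx_iI_3-A_0).$$
The vectors $a,b$ have blocks
$$a_i=\alpha_ie_1,\qquad b_i=e_1,\qquad \alpha_i=2y_i+3T^{-2}\sum_{j\ne i}w_{ij}.$$
In this proof, implied constants are independent of $T$ and bounded by $2^{\mathrm{poly}}$ in the size of (5). Each "const" is an efficiently computable number independent of the optimization variables.

**Step 3: expansion in $T$.** Split $R\in O(3n)$ into blocks $R_{ij}$, and let $\rho^2=\sum_{i\ne j}\|R_{ij}\|_F^2$. Since $R_{ii}^\top R_{ii}=I-O(\rho^2)$, polar decomposition gives $U_i\in O(3)$ with $R_{ii}=U_i+O(\rho^2)$. Write $\eta_i=(U_i)_{11}$.

Expand the objective using $\sum_jR_{ij}R_{ij}^\top=\sum_iR_{ij}^\top R_{ij}=I$. The terms linear in $T$ are constant up to $O(T\rho^2)$. For example,
$$\sum_{i,j}x_i\operatorname{tr}(R_{ij}^\top R_{ij}A_0)=\sum_jx_j\operatorname{tr}A_0+\sum_{i\ne j}(x_i-x_j)\operatorname{tr}(R_{ij}^\top R_{ij}A_0).$$
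The objective in (4) is therefore
$$\text{const}+\sum_i\ell_i(U_i)+\sum_{i\ne j}\Big(2a_i^\top R_{ij}b_j-\tfrac{T^2}2(x_i-x_j)^2\|R_{ij}\|_F^2\Big)+O(T\rho^2),\tag{9}$$
where $\ell_i(U_i)=-y_iD(U_i)+6T^{-2}\eta_i\sum_{j\ne i}w_{ij}$.

Comparing an optimal $R$ with $\bigoplus_iU_i$ gives $T^2\rho^2=O(\rho+T\rho^2)$. For $T$ large, it follows that $\rho=O(T^{-2})$.

For $i\ne j$ set $Z_{ij}=R_{ij}U_j^\top$. The $(i,j)$ block of $RR^\top=I$ gives $Z_{ji}=-Z_{ij}^\top+O(\rho^2)$. The pair $i<j$ thus contributes to (9)
$$2\langle Z_{ij},V_{ij}\rangle-T^2(x_i-x_j)^2\|Z_{ij}\|_F^2+O(T^{-4}),$$
where $V_{ij}=a_i(U_jb_j)^\top-(U_ib_i)a_j^\top$. The quadratic expression has maximum $\|V_{ij}\|_F^2/(T^2(x_i-x_j)^2)$, attained at $Z_{ij}=V_{ij}/(T^2(x_i-x_j)^2)$.

Conversely, for any $U_1,\dots,U_n$, these maxima are attained simultaneously up to $O(T^{-3})$. To see this, form the skew-symmetric matrix $Z$ with these blocks and zero diagonal blocks, and take $R=e^Z\bigoplus_iU_i$. Its blocks are $U_i+O(T^{-4})$ and $Z_{ij}U_j+O(T^{-4})$.

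**Step 4: recovering the spins.** We have
$$\|V_{ij}\|_F^2=\alpha_i^2+\alpha_j^2-2\alpha_i\alpha_j\eta_i\eta_j.$$
With $s_i=4\eta_i-3$, we also have $-8\eta_i\eta_j+6(\eta_i+\eta_j)=(9-s_is_j)/2$. Hence the value of (4) is
$$\text{const}-\min_{U_1,\dots,U_n}\Big(\sum_iy_iD(U_i)+\frac1{2T^2}\sum_{i<j}w_{ij}s_is_j\Big)+O(T^{-3}).$$

Let $\delta_i=\operatorname{dist}(\eta_i,[1/2,1])$. Clipping each $s_i$ to $[-1,1]$ changes the second term by $O(T^{-2}\sum_i\delta_i)$. By (8), the first term is at least $\sum_iy_i\delta_i^2$. Leaving the cube therefore gains at most $O(T^{-4})$.

On the cube, the multilinear second term is minimized at a vertex, and every vertex is realized with all $D(U_i)=0$. If $E_*$ is the minimum in (5), the value of (4) is consequently
$$\text{const}-\frac{E_*}{2T^2}+O(T^{-3}).$$
For a suitable $T=2^{\mathrm{poly}}$, an approximation within $T^{-2}/16$ determines $E_*$ within $1/4$. Lemma A.1 completes the proof. ∎

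### A.4. Proof for Theorem 2.2(b) and (c)

We construct two finite clouds $X_1,X_2$ spanning $\mathbb R^d$ and take their Gram matrices as $A_1,A_2$. These matrices are PSD, so the clouds themselves are valid factors. Only the cross sum
$$\sum_{x\in X_1,\,y\in X_2}k(x,Ry)$$
in the squared MMD depends on $R\in O(M)$. It depends only on the $d\times d$ corner of $R$, which we also call $R$. This corner is a contraction, and every element of $O(d)$ occurs as a corner.

Three cases cover all kernels outside types I and II. By continuity, the fixed radii chosen below can be taken positive and rational.

**Case 1: $c_{j_0}(r,r)>0$ for some $j_0\ge3$.** Let $H_1$ be a cubic graph on $d$ nodes and let $H_2$ be the $d$-cycle. Before scaling by $r$, the cloud $X_i$ consists of $L$ copies of each basis vector and one *edge vector* $(3e_p+4e_q)/5$ for each ordered adjacent pair $(p,q)$ in $H_i$. Here implied constants depend only on $k$.

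Both clouds sum to positive multiples of $\mathbf1$, so every permutation matrix maximizes the degree-one part of the cross sum. It remains to study, on the unscaled clouds,
$$\Gamma(R)=\sum_{x,y}F(\langle x,Ry\rangle),\qquad F(t)=\sum_{j\ge2}c_j(r,r)t^j.$$

Let $P$ be a permutation matrix. An edge of $H_1$ and an edge of $PH_2$ contribute zero if they are disjoint. If they share exactly one node, they contribute
$$\gamma_1=F(\tfrac9{25})+2F(\tfrac{12}{25})+F(\tfrac{16}{25}).$$
If they coincide, they contribute $2F(1)+2F(24/25)=2\gamma_1+\gamma$, where $\gamma>0$ by strict superadditivity of $F$. The sizes of the intersections of all such edge pairs sum to $6d$. Thus
$$\Gamma(P)=\text{const}+\gamma\,|E(H_1)\cap E(PH_2)|.\tag{10}$$

For a contraction $R$, put $\tau=\sum_p(1-\max_q|R_{pq}|)$. Its rows have norm at most one, so pairs of basis vectors contribute at most $L^2\big(dF(1)-c_{j_0}(r,r)\tau\big)$. All other pairs contribute $O(Ld^2)$. Take $L=C_0d^2$ with $C_0$ a large integer. If $\tau\ge10^{-5}$, then $R$ is worse than every permutation.

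Otherwise, the largest entries of the rows lie in distinct columns. They define a signed permutation matrix $S$ with underlying permutation matrix $P$. Write $R=(I+E)S$. Since $I+E$ is a contraction,
$$\operatorname{tr}E=-\tau,\qquad E+E^\top\preceq0,\qquad \|E\|_F^2\le2\tau .$$

Let $\psi(z)=\sum_qF(|z_q|)$. It is invariant under signed permutations and has Lipschitz gradient on $\{\|z\|_\infty\le0.9\}$. The edge vectors $x$ of $X_1$, paired with the basis vectors of $X_2$, contribute at most
$$L\sum_x\psi(x+E^\top x)=L\Big(\sum_x\psi(x)+\langle E,Y\rangle+O(d\tau)\Big),\qquad Y=\sum_xx\,\nabla\psi(x)^\top.$$
The matrix $Y$ is symmetric, because $F'(0)=0$ and both orientations of each edge are present. Hence $|\langle E,Y\rangle|\le\|Y\|_2\,\tau=O(d\tau)$. The same argument applies with the clouds exchanged.

For two edge vectors, $|\langle x,Ry\rangle|\le\min(1,\langle x,Py\rangle+\sqrt{2\tau})$. Moreover, $\langle x,Py\rangle$ is either $1$ or at most $24/25$. Altogether,
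$$\Gamma(R)\le\Gamma(P)-c_{j_0}(r,r)L^2\tau+O(Ld\tau+d^2\sqrt\tau)\le\Gamma(P)+O(d^4/L^2).$$
For large $C_0$ the last error is below $\gamma/3$. By (10), the maximum of the cross sum decides whether $H_1$ is Hamiltonian, with a constant gap.

The clouds have $O(d^3)$ points and their MFD is bounded, so the gap in MFD is inverse-polynomial. Their Gram entries are nonnegative and come from a fixed finite set. This proves (c).

**Realizing second moments.** From now on $c_j=0$ for $j\ge3$, and $d\ge2$. Let $Y$ be symmetric and traceless, and let $L\ge\|Y\|_*$ be a positive integer. We construct $4Ld$ unit vectors with
$$\sum x=0,\qquad\sum xx^\top=4LI+Y.\tag{11}$$
Let $(\lambda_p,u_p)$ be orthonormal eigenpairs of $Y$, and put $t_p=(\lambda_1+\dots+\lambda_p)/(2L)$. With $u_{d+1}=u_1$, take $L$ copies of each vector
$$\pm\sqrt{\tfrac{1+t_p}2}\,u_p\pm\sqrt{\tfrac{1-t_p}2}\,u_{p+1},\qquad 1\le p\le d.$$
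Mixed terms cancel, and the coefficient of $u_pu_p^\top$ is $L(4+2t_p-2t_{p-1})=4L+\lambda_p$, where $t_0=t_d=0$.

In the two remaining cases, we first make the input matrices traceless. On $O(d)$ this changes the objective by a known constant. We then scale all data by a common factor to make their norms small. At the end, we replace each unit vector by a rational unit vector within $2^{-\mathrm{poly}}$. The radii stay exact, and the error in the cross sum can be made smaller than any required $2^{-\mathrm{poly}}$.

**Case 2: $c_2=h\otimes h\ne0$ and $c_1\ne0$.** Choose $r,s$ with $c_1(r,r)>0$ and $h(s)>0$, changing the sign of $h$ if needed. Take an instance of (4).

At radius $r$, give $X_1$ two directions $u,u'$ with $u+u'=2a/c_1(r,r)$. At radius $s$, give it the directions (11) for
$$Y=\frac{A-h(r)\,(uu^\top+u'u'^\top-2I/d)}{h(s)}.$$
Build $X_2$ in the same way from $B$, with its two directions summing to $b$. The cross sum is
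$$\text{const}+2a^\top Rb+\operatorname{tr}\big((\theta I+A)R(\theta I+B)R^\top\big),\qquad\theta=4Lh(s)+2h(r)/d.$$
For $L$ a sufficiently large constant, both shifted matrices are PSD, so this function of $R$ is convex. Its maximum over contractions is therefore attained on $O(d)$, where it equals the objective in (4) plus a constant. Theorem 2.3 gives NP-hardness.

**Case 3: $c_2$ has rank at least two.** Choose $r_1,r_2$ such that $C=(c_2(r_i,r_j))_{i,j}$ is positive definite. Write $C=VV^\top$, rotating $V$ on the right so that $V^\top\mathbf1=v\mathbf1$ with $v>0$.

Given traceless symmetric $P_1,P_2$, solve $\sum_iV_{il}Y_i=P_l$ for $Y_1,Y_2$. Form $X_1$ by placing the directions (11) for $Y_i$ at radius $r_i$. Form $X_2$ likewise from $P_1',P_2'$. The cross sum is
$$\text{const}+\sum_{l=1}^2\operatorname{tr}\big((4LvI+P_l)R(4LvI+P_l')R^\top\big).$$
By convexity as in Case 2, MFD determines $\max_{R\in O(d)}\sum_l\operatorname{tr}(P_lRP_l'R^\top)$.

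Before the normalization above, take $P_1=P_1'=T\operatorname{diag}(1,\dots,d)$, $P_2=-N$ and $P_2'=J_d$. Here $N$ is the loopless adjacency matrix of a Max-Cut instance. Let $\rho^2=\sum_{p\ne q}R_{pq}^2$.

The first trace is below its maximum by at least $T^2\rho^2/2$, and every diagonal sign matrix attains that maximum. The matrix $R$ is within Frobenius distance $2\rho$ of some sign matrix $\operatorname{diag}(s)$, so the second trace is $-s^\top Ns+O(d^2\rho)$. The optimum is therefore
$$\text{const}+\max_{s\in\{\pm1\}^d}(-s^\top Ns)+O(d^4/T^2).$$
For $T$ a large multiple of $d^2$, this determines the maximum cut. ∎

### A.5. Proof for Theorem 2.4

Let $G=G_1$ have matrix $A$ and order $n$, and suppose that its distance to $G_2$ is zero.

**Reduction to equal absolute values.** Suppose that $\nu_1=R_\#\nu_2$ and that the columns of $\Phi_1$ are distinct. Then $n_2=tn$ for an integer $t$, and after relabelling $|A_2|=|A|\otimes J_t$. The kernel of $A_2$ equals that of $|A_2|$, so it contains $\mathbb R^n\otimes\mathbf1^\perp$. By symmetry,
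$$A_2=B\otimes J_t,\qquad |B|=|A|.\tag{12}$$
In each part, we verify these hypotheses and then show $B=A$.

**(a)** The Gaussian kernel is strictly positive definite, so zero MMD gives $\nu_1=R_\#\nu_2$. If $\phi_u=\phi_v$ with $u\neq v$, then $A(e_u-e_v)=0$. The vector $e_u-e_v$ is then orthogonal to every $A^j\mathbf1$, contradicting controllability. Hence (12) holds, and $B^2=A^2$.

Both matrices have entries in $\{0,1\}$, so
$$B\mathbf1=\operatorname{diag}(B^2)=\operatorname{diag}(A^2)=A\mathbf1.$$
It follows that $B^j\mathbf1=A^j\mathbf1$ for all $j$. Thus $(B-A)A^j\mathbf1=0$ for all $j$, and $B=A$. This last step is the standard recovery of a graph from a full-rank walk matrix (see Liu & Siemons, 2022).

O'Rourke & Touri (2016) proved that a uniformly random graph on $n$ labelled nodes is controllable with probability tending to one. This completes (a).

**(b)** The kernel $k_\star(x,y)-\langle x,y\rangle$ is PSD, which gives $\mathrm{MFD}_{k_\star}\ge\mathrm{MMFD}$.

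Let $p_r$ and $m_r$ be the mass and the first moment of the signed measure $\nu_1-R_\#\nu_2$ on the sphere of radius $r$. Its squared MMD is the finite sum
$$\sum_{r,s}\big(1+e^{-(r-s)^2}\big)\big(p_rp_s+\langle m_r,m_s\rangle\big).$$
By strict positive definiteness, this vanishes only if every $p_r$ and $m_r$ is zero.

Suppose the radii of $G$ are distinct. The sphere through $\phi_u$ then carries mass $1/n$ under $R_\#\nu_2$, and its points average to $\phi_u$. Strict convexity of the ball forces all of them to equal $\phi_u$. Hence (12) holds, and the argument in (a) gives $B=A$.

**(c)** Let $(\lambda_j,v_j)$ be orthonormal eigenpairs of $A$, and put $A_S=\sum_{j\in S}\lambda_jv_jv_j^\top$. We claim that almost every unit-diagonal $A$ has two properties:

1. the numbers $|\lambda_j|$ are distinct;
2. for every nonempty proper $S$, the diagonal entries of $A_S$ are distinct.

Fix nodes $u\ne w$. On the $n-1$ nodes other than $u$, choose a nonsingular symmetric matrix $Z$ with zero diagonal for which $e_w$ is a cyclic vector. Such a matrix exists because both requirements are nonvanishing conditions on polynomials. The complete graph satisfies the first, and a path ending at $w$ satisfies the second.

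For small $\epsilon>0$, the matrix $A^*=(1)\oplus(I+\epsilon Z)$ has distinct positive eigenvalues. At $A^*$, consider
$$\theta_j=\lambda_j\big(v_j(u)^2-v_j(w)^2\big).$$
One of these numbers is $1$. The others are strictly negative and sum to $-1$. Hence no nonempty proper subsum vanishes.

Rellich's theorem states that a real symmetric matrix depending analytically on one real parameter has analytic eigenvalues and an analytic orthonormal eigenbasis (Kato, 1966, Chapter II). On each line of unit-diagonal matrices through $A^*$, the functions $\lambda_i^2-\lambda_j^2$, for $i\ne j$, and
$$\sum_{j\in S}\theta_j=(A_S)_{uu}-(A_S)_{ww}$$
are therefore analytic and not identically zero. They have only countably many zeros. The exceptional set is semialgebraic, hence measurable, so integration in polar coordinates shows that it is null. A union over $u,w$ proves the claim.

Now let $A$ be indefinite and have both properties. Its negative eigenvalues form a nonempty proper set $S$. Thus $|A|=A-2A_S$ has distinct diagonal entries, so the radii are distinct. The argument in (b) gives (12).

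The matrix $B$ commutes with $|B|=|A|$, which has simple spectrum. Hence $B=A-2A_{S'}$ for some $S'$. Since $A$ and $B$ have unit diagonal, $A_{S'}$ has zero diagonal. Property 2 excludes a nonempty proper $S'$, and the unit diagonal of $A$ excludes the full set. Thus $S'=\emptyset$ and $B=A$. ∎
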